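# Approximating Distances by Integral Cut Packings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how well the distances in an $n$-vertex graph with positive integer edge lengths can be approximated by a packing of whole cuts. An edge of length $l$ may lie in at most $cl$ cuts, and two vertices at distance $d$ must be separated by at least $\lfloor d/\alpha\rfloor$ cuts. For fractional packings $\alpha=O(\log n)$ suffices. We show that for integral packings the worst-case value of $\alpha$ is $\Theta(n^{1/2})$, $\Theta(n^{1/4})$, $\Theta(n^{1/5})$, $\Theta(n^{1/8})$ and $\Theta(n^{1/9})$ for $c=1,\dots,5$. For larger fixed $c$ the exponent lies between $1/(2c)$ and $1/(2c-O(\sqrt c))$. In graphs that exclude a fixed minor, $c=2$ already gives $\alpha=O(\gamma+\log\log n)$, where $\gamma$ is the fractional optimum. The $\log\log n$ term is necessary for every fixed $c$, even in series-parallel graphs.

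## 1 Introduction

Given two vertices at distance $d$ in an unweighted graph, one can always find $d$ edge-disjoint cuts that separate them. It is natural to ask for a single family of disjoint cuts that does this for many pairs at once. This question is polar to the disjoint paths problem, and exact answers are known in special cases. Karzanov [12] treats bipartite graphs with a few terminals, and Schrijver [22] treats planar bipartite graphs in which each pair lies on one of two given faces.

In general one must settle for an approximation. If cuts may be taken with fractional values, the problem is well understood. Bourgain [5] and Linial, London and Rabinovich [14] show that there is a packing in which the total value $\hat y(u,v)$ of the cuts separating $u$ from $v$ satisfies

$$\frac{d(u,v)}{O(\log n)}\le \hat y(u,v)\le d(u,v).$$

This is tight, and it is equivalent to the approximate max-flow min-cut theorem for multicommodity flow. Garg [9] recast the argument as a combinatorial procedure for packing cuts and argued that it needs no geometry.

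In this paper we study the integral version of this theorem. An edge of length $l$ may lie in at most $cl$ whole cuts, and we call $c$ the *congestion*. Thus $c=1$ asks for an integral packing and $c=2$ for a half-integral one. We look for the least $\alpha$ such that every pair at distance $d$ is separated by $\lfloor d/\alpha\rfloor$ cuts. Over all $n$-vertex graphs the answer is as follows.

| congestion $c$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| worst-case $\alpha$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/4})$ | $\Theta(n^{1/5})$ | $\Theta(n^{1/8})$ | $\Theta(n^{1/9})$ |

For $c\ge6$ we do not determine the exponent exactly, but we show that it lies between $1/(2c)$ and $1/(2c-O(\sqrt c))$. We know of no earlier bounds for general graphs beyond the fractional lower bound and the exponent $2/c$ that follows from randomized rounding [20].

Excluded minors change the picture. Planar graphs still need $\alpha=\Omega(\sqrt n)$ when $c=1$. With $c=2$, any graph that excludes a fixed minor has $\alpha=O(\gamma+\log\log n)$, where $\gamma$ is its fractional optimum. For bounded treewidth the same holds with $c=1$. Series-parallel graphs have $\gamma=O(1)$ [10], yet we show that they need $\alpha=\Omega(\log\log n)$ for every fixed $c$. A recent preprint [17] proves that $\gamma=O(1)$ for planar graphs. Given that result, the worst case for half-integral packings in planar graphs is $\Theta(\log\log n)$.

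Paths behave differently. For the maximum edge-disjoint paths problem in undirected graphs, congestion two brings the integrality gap down to a polylogarithm [6]. For cuts, a polylogarithmic $\alpha$ requires congestion $\Omega(\log n/\log\log n)$.

The reason is that geometry returns once the packing must be integral. Cuts that approximate the distances in a triangulated $D$-dimensional grid must somewhere meet $D$ at a time, and then some edge lies in more than $D/2$ of them. We show conversely that the problem for an arbitrary graph reduces to rounding $\mathbf R^k$ to $\mathbf Z^k$ with small jumps. The exponent $1/8$, for example, comes from the lattice $E_7^*$.

Section 2 fixes notation. Section 3 gives a procedure that lowers the congestion of a packing and states the main theorem, which is proved in Section 4. Section 5 treats graphs with an excluded minor.

## 2 Notation and Preliminaries

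Let $G=(V,E)$ be a connected graph on $n\ge2$ vertices with positive integer lengths $l$, and let $d$ be its shortest path metric. We write $B(v,r)=\{u:d(u,v)\le r\}$ and $d(v,X)=\min_{x\in X}d(v,x)$. Diameters are always measured in $d$.

A *labeling* $g$ assigns a finite set $g(v)$ to each vertex. Each element $j$ of its ground set defines the cut between $\{v:j\in g(v)\}$ and the remaining vertices, and every multiset of cuts arises in this way. The number of cuts separating $u$ from $v$ is

$$s_g(u,v)=|g(u)\,\triangle\, g(v)|.$$

We call $g$ a *$c$-packing* if $s_g(u,v)\le c\,d(u,v)$ for all $u,v$. Equivalently, every edge $e$ lies in at most $c\,l(e)$ cuts. The packing has *loss* $\alpha$ if

$$s_g(u,v)\ge\lfloor d(u,v)/\alpha\rfloor\qquad\text{for all }u,v.$$

The floor is needed because edge-disjoint cuts cannot separate all three pairs of a triangle. Let $\alpha_c(G)$ be the infimum of the losses of $c$-packings of $G$. Let $\alpha_c(n)$ be its supremum over graphs with at most $n$ vertices.

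For non-negative values $y(S)$ on the non-empty proper subsets of $V$, let $\hat y(u,v)$ be the total value of the sets containing exactly one of $u,v$. The *fractional optimum* $\gamma(G)$ is the least $\gamma$ for which some $y$ satisfies $d/\gamma\le\hat y\le d$. This is the $\ell_1$ distortion of $d$, and it is $O(\log n)$.

To *sample* $y$ is to take, independently for each $S$, a Poisson number of copies of $S$ with mean $y(S)$. In the resulting labeling $f$, the number $s_f(u,v)$ is Poisson with mean $\mu=\hat y(u,v)$. Markov's inequality applied to $e^{\pm s_f(u,v)}$ gives

$$\Pr[s_f(u,v)>2\mu+t]\le e^{-t},\qquad \Pr[s_f(u,v)<\mu/2-t]\le e^{-t}.\tag{1}$$

## 3 Integral Cut Packings

A *$c$-rounding* of $\mathbf R^k$ is a map $\rho:\mathbf R^k\to\mathbf Z^k$ such that, for some integer $B\ge1$ and some $0<\delta\le1$,

$$\|\rho(p)-p\|_\infty\le B\ \text{ for all }p,\qquad \|\rho(p)-\rho(q)\|_1\le c\ \text{ whenever }\|p-q\|_1\le\delta.$$

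Let $\kappa(c)$ be the largest $k$ for which $\mathbf R^k$ has a $c$-rounding. Lemmas 4.1 and 4.3 together will show that $\kappa(c)\le 2c-1$. Restricting and projecting gives $c$-roundings in all lower dimensions. The floor function gives $\kappa(1)\ge1$, and products give $\kappa(c+c')\ge\kappa(c)+\kappa(c')$.

A sampled packing is accurate up to an additive error. The next lemma removes an error of about $m(v)$ near each vertex $v$, provided the metric is $k$-dimensional at that scale. The metric need not be integral here.

**Lemma 3.1** *Suppose $\mathbf R^k$ has a $c$-rounding. There is a constant $K=K(k,c)\ge 1$ with the following property. Let $d$ be a metric on $V$, let $\Delta>0$, let $m:V\to[1,\Delta/K]$, and let $f$ be a labeling. Assume that*

*(a) $K|m(u)-m(v)|\le d(u,v)$ for all $u,v$, and $m(u)\le3m(v)$ whenever $d(u,v)\le2\Delta$;*

*(b) $V$ is partitioned into clusters of diameter at most $\Delta$, colored with $k+1$ colors, and $d(u,v)>3K(m(u)+m(v))$ whenever $u,v$ lie in different clusters of the same color;*

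*(c) $s_f(u,v)\le(m(u)+m(v))(1+d(u,v)/\Delta)$ for all $u,v$.*

*Then there is a labeling $g$ with $s_g(u,v)\le\max\{c,d(u,v)\}$ for all $u,v$, and*

$$s_g(u,v)\ge s_f(u,v)+m(u)+m(v)\qquad\text{whenever }d(u,v)>3\Delta.$$

**Proof:** We give each cluster a label. We then pass between the labels of nearby clusters one element at a time, under the control of $k$ counters that are rounded jointly by $\rho$. Put

$$A=36(k+1)+3,\qquad M=(k+1)(3A+13),\qquad \epsilon=\frac{\delta}{16k^2B},$$

and let $K$ be the larger of $16(k+1)(M+1)+2$ and $2(k+1)(M+2B+1)/\epsilon$.

For a cluster $X$ let $\phi_X(v)=\max\{0,Km(v)-d(v,X)\}$. By (a) this function is 2-Lipschitz. Call $X$ *near* $v$ if $\phi_X(v)>0$. In that case all of $X$ is within $2\Delta$ of $v$. Two clusters near $v$ contain points $x,x'$ with $d(x,x')<2Km(v)\le3K(m(x)+m(x'))$, so they have different colors. Hence at most $k+1$ clusters are near $v$.

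Choose a point $x_X$ in each cluster, and a set $P_X$ of $\lceil Am(x_X)\rceil$ new elements private to $X$. Let $a_X=f(x_X)\cup P_X$. If $X$ is near $v$, then (a) and (c) give

$$|f(v)\triangle f(x_X)|\le12m(v),\qquad (12(k+1)+1)\,m(v)\le|P_X|\le(3A+1)\,m(v).\tag{2}$$

So the set $U(v)=\bigcup_{X\text{ near }v}(a_X\triangle f(v))$ has at most $Mm(v)$ elements.

For each non-empty set $\sigma$ of clusters, fix a list $L_\sigma$ of the elements of $\bigcup_{X\in\sigma}a_X\setminus\bigcap_{X\in\sigma}a_X$. If all clusters of $\sigma$ are near $v$, then $L_\sigma\subseteq U(v)$.

Sort the values $\phi_X(v)$, padding with zeros, as $Km(v)=\phi^0(v)\ge\dots\ge\phi^{k+1}(v)=0$. The largest value belongs to the cluster $X(v)$ that contains $v$. The gaps $t_i(v)=\phi^i(v)-\phi^{i+1}(v)$, for $0\le i\le k$, are 4-Lipschitz and add up to $Km(v)$. When $t_i(v)>0$, let $\sigma_i(v)$ consist of the $i+1$ clusters with the largest values. Since each $\phi_X$ is 2-Lipschitz,

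$$t_i(v)>4d(u,v)\quad\text{implies}\quad\sigma_i(u)=\sigma_i(v).\tag{3}$$

Let $z(v)=\rho(\epsilon t_1(v),\dots,\epsilon t_k(v))$. For $1\le i\le k$ let $Q_i(v)$ consist of the first $\max\{0,z_i(v)-B-1\}$ elements of $L_{\sigma_i(v)}$, or of the whole list if it is shorter. This set is empty when $\epsilon t_i(v)\le1$, and in particular when $\sigma_i(v)$ is undefined. We define

$$g(v)=a_{X(v)}\cup Q_1(v)\cup\dots\cup Q_k(v).$$

Then $a_{X(v)}\subseteq g(v)\subseteq\bigcup_{X\text{ near }v}a_X$, so $g(v)\triangle f(v)\subseteq U(v)$.

For the lower bound, let $d(u,v)>3\Delta$. No cluster is near both vertices, so $P_{X(u)}$ and $P_{X(v)}$ both lie in $g(u)\triangle g(v)$. On the ground set of $f$, the label $g(v)$ differs from $f(v)$ in at most $12(k+1)m(v)$ elements, and likewise for $u$. The bound follows from (2).

For the upper bound write $d=d(u,v)$ and assume $m(u)\le m(v)$. If $d\ge Km(v)/(8(k+1))$, then

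$$s_g(u,v)\le(m(u)+m(v))\Big(M+1+\frac d\Delta\Big)\le\frac{16(k+1)(M+1)+2}{K}\,d\le d.$$

Otherwise pick $i$ with $t_i(v)\ge Km(v)/(k+1)>8d$. Then $t_i(u)\ge t_i(v)/2$, and $\sigma_i(u)=\sigma_i(v)$ by (3). If $i=0$ this says that $X(u)=X(v)$. If $i\ge1$, the choice of $K$ makes both $Q_i(u)$ and $Q_i(v)$ the whole list. In either case $a_{X(w)}\cup Q_1(w)\cup\dots\cup Q_i(w)$ equals $\bigcup_{X\in\sigma_i(v)}a_X$ for both $w=u$ and $w=v$. Therefore

$$s_g(u,v)\le\sum_{j>i}|Q_j(u)\triangle Q_j(v)|.$$

Each index $j$ is of one of two kinds.

- One of $t_j(u),t_j(v)$ exceeds $4d$. By (3) the two sets are prefixes of the same list, so they differ in at most $|z_j(u)-z_j(v)|\le4\epsilon d+2B$ elements.
- Both gaps are at most $4d$. Then each set has at most $\max\{0,4\epsilon d-1\}$ elements.

If $d\le4kB$, then $4k\epsilon d\le\delta$. Indices of the second kind then contribute nothing, and $s_g(u,v)\le\|z(u)-z(v)\|_1\le c$. If $d>4kB$, then $s_g(u,v)\le k(8\epsilon d+2B)\le d$. ■

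For an integral metric the labeling $g$ is a $c$-packing. This leads to our main result.

**Theorem 3.2** *Let $c\ge1$ be an integer.*

1. *$\alpha_c(n)=O(n^{1/(\kappa(c)+1)})$, with a constant depending on $c$.*
2. *The values $\kappa(1),\dots,\kappa(5)$ are at least $1,3,4,7,8$, and $\kappa(c)\ge\max\{c,\lfloor2c-12\sqrt c\rfloor\}$.*
3. *$\alpha_c(n)\ge(n^{1/D}-2)/(4c)$ for $D=2c$. If there is no Hadamard matrix of order $2c$, this also holds for $D=2c-1$. The examples have unit lengths, and for $c=1$ they are planar.*

There are no Hadamard matrices of order 6 or 10. So the bounds match for $c\le5$, which gives the table in Section 1.

For comparison, randomized rounding in the style of [20] samples $py$, where $y$ is an optimal fractional packing and $p=1/(en^{2/c})$. A pair at distance $d$ is separated more than $cd$ times with probability at most $(ep/c)^{cd}\le n^{-2}$. Together with (1) for $t=2\ln n$, this gives $\alpha_c(n)=O(n^{2/c}\log^2n)$. The exponent is too large by a factor that tends to four, but the bound is uniform in $c$. Combined with part 3, it shows that $\alpha_c(n)$ is polylogarithmic exactly when $c=\Omega(\log n/\log\log n)$.

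## 4 Proof of Theorem 3.2

Lemmas 4.1, 4.2 and 4.3 prove the three parts in turn.

**Lemma 4.1** *If $\mathbf R^k$ has a $c$-rounding, then $\alpha_c(n)=O(n^{1/(k+1)})$.*

Applying Lemma 3.1 with $m=\Theta(\log n)$ everywhere would cost a polylogarithmic factor. We avoid this by making $m$ small wherever the vertices are dense. The first step is the packing from random seed sets of [5, 9], with weights on the vertices. Favoring some points in this way is the idea behind prioritized embeddings [8].

**Claim 4.1** *Let the points of a finite metric have positive weights $w$ with total $W$. There is a $y$ such that, for all $u,v$,*

$$d(u,v)\ln2\le\hat y(u,v)\le d(u,v)\Big(\ln\frac W{w(u)}+\ln\frac W{w(v)}\Big).$$

**Proof:** For $t>0$ let the seed set $Z_t$ contain each point $x$ independently with probability $1-e^{-tw(x)}$. Put

$$y(S)=\int_0^\infty\!\!\int_0^\infty\Pr\big[\{x:B(x,r)\cap Z_t\ne\emptyset\}=S\big]\,\frac{dt}t\,dr.$$

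Fix $u,v$, and let $a(r)$, $b(r)$ and $h(r)$ be the weights of $B(u,r)$, of $B(v,r)$ and of their union. The random set separates $u$ from $v$ with probability $e^{-ta}+e^{-tb}-2e^{-th}$. Integrating over $t$ gives

$$\hat y(u,v)=\int_0^\infty\Big(\ln\frac{h(r)}{a(r)}+\ln\frac{h(r)}{b(r)}\Big)dr.$$

For $r<d(u,v)/2$ we have $h=a+b$, so the integrand is at least $\ln4$. This gives the lower bound. Also $h(r)\le a(r+d(u,v))$, so the integral of the first term telescopes to at most $d(u,v)\ln(W/w(u))$. The second term is symmetric. ■

Let $\Delta=Cn^{1/(k+1)}$, where $C$ is large in terms of $k$ and $K$. Choose centers $x_1,x_2,\dots$ greedily. At each step, among the vertices whose ball of radius $\Delta$ is disjoint from the balls already chosen, take one with the largest ball. For a vertex $v$, let $x_j$ be the first center whose ball meets $B(v,\Delta)$. The vertex $v$ was eligible in steps $1,\dots,j$, so $j\le n/|B(v,\Delta)|$. Also $d(v,x_j)\le2\Delta$.

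Put $b_j=3+2\ln j$ and define

$$q(v)=\min_j\Big(b_j+\frac{d(v,x_j)}\Delta\Big),\qquad m(v)=q(v)^2.$$

Let $\pi(v)$ be a center attaining the minimum. The function $q$ is $(1/\Delta)$-Lipschitz, and

$$3\le q(v)\le5+2\ln\frac n{|B(v,\Delta)|}.\tag{4}$$

For large $C$ this gives $3Km(v)\le\Delta/(4(k+1))$, and in particular $m(v)\le\Delta/K$. Hence $|m(u)-m(v)|\le(q(u)+q(v))\,d(u,v)/\Delta\le d(u,v)/K$. If $d(u,v)\le2\Delta$, then $q(u)\le\frac53q(v)$. So condition (a) of Lemma 3.1 holds.

**Claim 4.2** *There is a labeling $f$ that satisfies condition (c) and has $s_f(u,v)\ge d(u,v)/(24\Delta)-m(u)-m(v)$ for all $u,v$.*

**Proof:** Apply Claim 4.1 to the centers with $w(x_j)=1/j^2$, so that $\ln(W/w(x_j))\le b_j$. Sample $y/(8\Delta)$, and apply (1) to the pair $x_i,x_j$ with $t=b_i+b_j$. The failure probabilities add up to at most $(\sum_je^{-b_j})^2<1$. Fix an outcome with no failure, and give each vertex $v$ the label of $\pi(v)$.

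Write $d=d(u,v)$ and $Q=q(u)+q(v)$. The distance between $\pi(u)$ and $\pi(v)$ differs from $d$ by at most $Q\Delta$, and their values $b_i,b_j$ add up to at most $Q$. Since $(\ln 2)/16>1/24$,

$$\frac1{24}\Big(\frac d\Delta-Q\Big)-Q\ \le\ s_f(u,v)\ \le\ \frac Q4\Big(\frac d\Delta+Q\Big)+Q.$$

Both assertions follow from $Q\ge6$ and $m(u)+m(v)\ge Q^2/2$. ■

We find the clusters by Papasoglu's minimal separator argument [19], adapted to a separation distance that varies from point to point. A version of that argument for vertex counts appears in [1].

**Claim 4.3** *If $C$ is large enough, there are clusters satisfying condition (b).*

**Proof:** Put $r(v)=3Km(v)$ and $h=\Delta/(4(k+1))$, so that $r(v)\le h$. Let $H$ be the graph on $V$ that joins $u,v$ when $d(u,v)\le r(u)+r(v)$.

Let $V_0=V$. For $i=1,\dots,k+1$, call $V'\subseteq V_{i-1}$ a *separator* if every component of $H[V_{i-1}\setminus V']$ has diameter at most $\Delta$. Let $V_i$ be a separator of least weight, where $v$ has weight $r(v)^{k+1-i}$. The components of $H[V_{i-1}\setminus V_i]$ are the clusters of color $i$. It remains to show that $V_{k+1}$ is empty.

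Fix a vertex $x$. For $0\le t\le\Delta/2$ let $S_t=\{v\in V_{i-1}:|d(x,v)-t|\le r(v)\}$. Every edge of $H[V_{i-1}]$ that leaves $B(x,t)$ has an end in $S_t$. Hence $(V_i\setminus B(x,t))\cup S_t$ is a separator, and so $V_i\cap B(x,t)$ weighs no more than $S_t$. Put

$$R_i=2h(k+1-i),\qquad \Phi_i=\sum_{v\in V_i\cap B(x,R_i)}r(v)^{k+1-i}.$$

Choose $t$ uniformly from $[R_i,R_i+h]$. Then $S_t\subseteq B(x,R_{i-1})$, and $v\in S_t$ with probability at most $2r(v)/h$. Taking expectations gives $\Phi_i\le(2/h)\Phi_{i-1}$.

Let $N=|B(x,\Delta/2)|$. Every $v$ in this ball has $|B(v,\Delta)|\ge N$, so by (4)

$$\Phi_0\le N(3K)^{k+1}\big(5+2\ln(n/N)\big)^{2k+2}=O(n),$$

with a constant independent of $C$. For large $C$ we get $\Phi_{k+1}\le(2/h)^{k+1}\Phi_0<1$. This says that $x\notin V_{k+1}$. ■

Lemma 3.1 now gives a $c$-packing with $s_g(u,v)\ge d(u,v)/(24\Delta)$ whenever $d(u,v)>3\Delta$. It has loss $24\Delta$, which proves Lemma 4.1.

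**Lemma 4.2** *We have $\kappa(2)\ge3$, $\kappa(4)\ge7$ and $\kappa(c)\ge\lfloor2c-12\sqrt c\rfloor$.*

The other bounds in part 2 follow from $\kappa(c+1)\ge\kappa(c)+1$.

**Claim 4.4** *$\mathbf R^3$ has a 2-rounding and $\mathbf R^7$ has a 4-rounding.*

**Proof:** In this proof "norm" means squared Euclidean length. For $k=3$ let $\Lambda=\mathbf Z^3$. For $k=7$ let $\Lambda$ consist of the integer vectors that reduce modulo 2 to a word of the $[7,4]$ Hamming code; this is a scaled copy of $E_7^*$. Let $\Lambda_0$ be the sublattice of $\Lambda$ with even coordinate sum. We need two facts.

(i) Every class of $\Lambda/2\Lambda$ has minimum norm at most $(k+1)/2$ or equal to $k$.

(ii) If $a\in\Lambda$ has norm $k$, there are $k+1$ vectors of norm $k$ that are congruent to $a$ modulo $2\Lambda_0$ and add up to zero.

For $k=3$, fact (i) is clear, and for (ii) we change an even number of signs in $a$.

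For $k=7$, the non-zero codewords are seven of weight 3, seven of weight 4 and one of weight 7. So the smallest non-zero norms are $3,4,7$, attained by $56$, $126$ and $576$ vectors. None of these lies in $2\Lambda$. Suppose two of them, $a\ne\pm a'$, are congruent modulo $2\Lambda$. Then $(a\pm a')/2$ are non-zero lattice vectors whose norms add up to the average of the norms of $a$ and $a'$. This forces $a,a'$ to have norm 7, and $(a\pm a')/2$ to have norms 3 and 4 in some order. Thus exactly one of $\pm a'$ is congruent to $a$ modulo $2\Lambda_0$, and its inner product with $a$ is $-1$.

The sum of $t$ vectors of norm 7 with pairwise inner products $-1$ has norm $t(8-t)$. So a class of $\Lambda/2\Lambda$ contains at most 16 vectors of norm 7. We have therefore found at least $1+28+63+576/16=128$ classes, which is all of them. This proves (i). It also shows that each of the last 36 classes contains exactly 16 vectors of norm 7, which gives (ii) with $t=8$.

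Now let $\rho(p)$ be a point $z\in\Lambda$ of least cost. The cost is $\|p-z\|_2^2$, plus a penalty of $1/8$ if $z\notin\Lambda_0$. The displacement of $\rho$ is bounded. The regions in which the various points are optimal are compact and form a periodic family, so disjoint regions are at distance bounded away from zero. It therefore suffices to bound $\|x-y\|_1$ when $x$ and $y$ are both optimal for the same $p$.

Put $a=x-y$, $o=(x+y)/2$ and $\lambda=\|p-o\|_2^2$. Without penalties, the average cost of $x$ and $y$ is $\lambda+\|a\|_2^2/4$. If $a'\equiv a$ modulo $2\Lambda$, the lattice points $o\pm a'/2$ have average cost at most $\lambda+\|a'\|_2^2/4+1/8$. Norms are integers, so $a$ has minimum norm in its class.

Suppose this norm is $k$. Then exactly one of $x,y$ lies in $\Lambda_0$, say $x$. With the vectors $a_i$ of (ii), the points $o+a_i/2$ lie in $\Lambda_0$ and have average cost $\lambda+k/4$. This is less than the average cost of $x$ and $y$, a contradiction. By (i), $\|a\|_1\le\|a\|_2^2\le(k+1)/2$. ■

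For large $c$ we use two known results. The first is Spencer's theorem [23]: for any $N$ vectors in $[-1,1]^N$, some $x\in\{\pm1\}^N$ has inner product at most $6\sqrt N$ in absolute value with each of them.

The second is a criterion due to Chudnovsky and Meshulam, which is applied to hypercubes in [3]. *If every set of at most $2j+2$ vertices of a finite graph lies in the closed neighborhood of one vertex, then its clique complex is $j$-connected.* We recall the proof, which is by induction on $j$. Cover the complex by the closed stars of its vertices, which are cones. For $2\le s\le j+2$, an intersection of $s$ stars satisfies the hypothesis for $j-s+1$. The nerve contains the full $(j+1)$-skeleton of a simplex. The nerve theorem [4, Theorem 10.6] now gives the result.

**Claim 4.5** *If $k/2+3\sqrt{2k}\le c$, then $\mathbf R^k$ has a $c$-rounding.*

**Proof:** For a $j$-dimensional face $F$ of $[0,1]^k$, let $R_F$ be the space of probability distributions on the vertices of $F$ whose support has $\ell_1$ diameter at most $c$. This is a clique complex. By Spencer's theorem with $N=2j$, any $2j$ vertices of $F$ are within distance $j/2+3\sqrt{2j}\le c$ of a single vertex of $F$. Hence $R_F$ is $(j-1)$-connected.

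We can therefore define a continuous map $\mu$ on $[0,1]^k$, face by face in order of dimension, that sends each face $F$ into $R_F$. Extend $\mu$ to $\mathbf R^k$ by reflecting in the integer coordinate hyperplanes. The extension is well defined because $\mu(p)$ is supported on the smallest face containing $p$, and it is uniformly continuous.

Let $\rho(p)$ be a point of largest mass in $\mu(p)$. This mass is at least $2^{-k}$. For small enough $\delta$ and $\|p-q\|_1\le\delta$, both $\rho(p)$ and $\rho(q)$ then lie in the support of $\mu(p)$. So their distance is at most $c$. ■

The hypothesis of Claim 4.5 holds for $1\le k\le2c-12\sqrt c$. This completes the proof of Lemma 4.2.

For the lower bound we use Lebesgue's covering theorem (see [11]). It says that if a $D$-dimensional cube is covered by finitely many open sets, with no point in more than $D$ of them, then one of the sets meets two opposite facets. Topological lower bounds on distortion go back to Matoušek [16], who considered targets of bounded dimension. Here the number of cuts is unrestricted.

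**Lemma 4.3** *Let $D=2c$, or let $D=2c-1$ and suppose there is no Hadamard matrix of order $2c$. Triangulate $[0,L]^D$ by splitting each unit cube into simplices in the standard way, and let $G$ be the resulting graph with unit lengths. Then $\alpha_c(G)\ge L/(4c)$.*

**Proof:** Let $g$ be a $c$-packing with loss $\alpha$. For each element $j$ of the ground set, extend the indicator of $j\in g(v)$ affinely over the simplices to a function $p_j:[0,L]^D\to[0,1]$.

We first show that at any point $x$, fewer than $D$ of these functions equal $1/2$. Let $\lambda_u$ be the barycentric coordinates of $x$, of which at most $D+1$ are non-zero. Vertices of a simplex are adjacent, so

$$\sum_j2p_j(x)(1-p_j(x))=\sum_{u,v}\lambda_u\lambda_v\,s_g(u,v)\le c\Big(1-\sum_u\lambda_u^2\Big)\le\frac{cD}{D+1}.\tag{5}$$

If $D$ of the functions equal $1/2$, the left side is at least $D/2$. For $D=2c$ this is impossible. For $D=2c-1$ it forces equality throughout. The simplex then has $2c$ vertices, and their labels differ pairwise in exactly $c$ of these $2c-1$ elements. Writing the labels as $\pm1$ vectors and appending a constant coordinate gives a Hadamard matrix of order $2c$, contrary to assumption.

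By compactness there is an $\epsilon>0$ such that, at every point, fewer than $D$ of the numbers $|p_j(x)-1/2|$ are below $\epsilon$. Fix distinct $\tau_1,\dots,\tau_D\in(0,\epsilon)$. The open sets

$$U_i=\{x:|p_j(x)-1/2|\ne\tau_i\text{ for all }j\}$$

cover the cube. Apply Lebesgue's theorem to a finite subcover by their components. Some component of some $U_i$ contains points $x,x'$ on opposite facets.

On this component the sets $I^+=\{j:p_j>1/2+\tau_i\}$ and $I^-=\{j:p_j<1/2-\tau_i\}$ are constant, and fewer than $D$ elements lie outside them. Say that a vertex $u$ errs on $j$ if $j\in I^+\setminus g(u)$ or $j\in I^-\cap g(u)$. A vertex drawn according to the barycentric coordinates of $x$ lies on the same facet as $x$. Its expected number of errors is at most $\sum_j\min\{p_j(x),1-p_j(x)\}$, which is less than $c$ by (5). The same holds for $x'$.

So there are vertices $u,u'$ on opposite facets with $s_g(u,u')<2c+D-1\le4c-1$. Since $d(u,u')\ge L$, we get $\alpha\ge L/(4c)$. ■

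The graph has $(L+1)^D$ vertices and is planar for $D=2$. Taking $L=\lfloor n^{1/D}\rfloor-1$ proves part 3 of Theorem 3.2.

## 5 Half-Integral Packings for Graphs with an Excluded Minor

In this section we compare integral and fractional packings of the same graph. A metric has *dimension at most $k$ with constant $\beta\ge1$* if the following holds for every $r>0$. Its points can be partitioned into clusters of diameter at most $\beta r$, colored with $k+1$ colors, so that different clusters of one color are more than $r$ apart. This is the Assouad–Nagata dimension.

We use a theorem of Liu [15], also obtained by Distel [7]. Weighted graphs that exclude a fixed minor have dimension at most 2, and weighted graphs of bounded treewidth have dimension at most 1. The constant $\beta$ depends only on the minor or on the treewidth.

**Lemma 5.1** *Let $G$ have dimension at most $k$ with constant $\beta$, where $1\le k\le\kappa(c_0)$. Then for every $c\ge c_0$,*

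$$\alpha_c(G)=O\left(\frac{\gamma(G)+\log(2+(\log n)/c)}{c}\right),$$

*with a constant depending only on $c_0$ and $\beta$.*

**Proof:** Multiply all lengths by $\lambda=\lfloor c/c_0\rfloor$. This changes neither $\gamma=\gamma(G)$ nor $\beta$. A $c_0$-packing of the new metric with loss $\alpha$ is a $c$-packing of the old one with loss $\alpha/\lambda$. From now on $d$ is the new metric, whose non-zero values are at least $\lambda$.

Let $K=K(k,c_0)$ and $\eta=1/(3\beta K)$. Apply Lemma 3.1 with a constant function $m\ge1$, with the clusters for $r=6Km$, and with $\Delta=2m/\eta$. We obtain the following statement, which also holds for any multiple of $d$.

$(*)$ If $s_f\le2m+\eta d$, then there is a $g$ with $s_g\le\max\{c_0,d\}$ such that $s_g\ge s_f+2m$ on all pairs with $d>6m/\eta$.

We handle large distances first. Let $d'=\eta d/2$ and $m_1=\ln(2n)$. Take $y$ with $d'/\gamma\le\hat y\le d'$ and sample $\eta y/2$. By (1) with $t=2m_1$, some outcome $f_1$ satisfies

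$$\frac{\eta d'}{4\gamma}-2m_1\le s_{f_1}\le\eta d'+2m_1.$$

Applying $(*)$ to $d'$ gives a labeling $g_1$ with $s_{g_1}\le c_0+\eta d/2$. It has $s_{g_1}\ge\eta^2d/(8\gamma)$ on all pairs with $d>d_1$, where $d_1=12m_1/\eta^2$.

For the remaining pairs we use the standard distance functions of the clusters, as in [13]. Consider the powers of two $r$ with $\lambda/(2\beta+2)\le r<d_1/(\beta+1)$. Let $J$ be their number, or 1 if there are none. Then $J=O(\log(2+(\log n)/c))$. Put $\theta=\eta/(4(k+1)J)$. For each such $r$ and each cluster $X$ at scale $r$, take a new list of elements and give $v$ the first

$$\big\lfloor\theta\max\{0,\ r/2-d(v,X)\}\big\rfloor$$

of them. Call the resulting labeling $g_2$.

A vertex receives elements from at most $k+1$ clusters per scale, so

$$s_{g_2}\le2(k+1)J(\theta d+1)=\eta d/2+2(k+1)J.$$

If $\lambda\le d(u,v)\le d_1$, some scale satisfies $(\beta+1)r<d(u,v)\le2(\beta+1)r$. At this scale the cluster of $u$ gives $\lfloor\theta r/2\rfloor$ elements to $u$ and none to $v$. Hence $s_{g_2}(u,v)\ge\theta d(u,v)/(4\beta+4)-1$.

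Finally apply $(*)$ to the disjoint union of $g_1$ and $g_2$, with $m=c_0+(k+1)J$. The result is a $c_0$-packing with loss

$$\max\{8\gamma/\eta^2,\ (4\beta+4)/\theta,\ 7m/\eta\}=O(\gamma+J).\qquad■$$

The second term cannot be removed. Our example is a finite form of the infinitely branching diamond graphs, whose distortion in $\ell_1$ grows with their depth [2]. Integrality lets the pigeonhole principle replace infinite branching.

**Lemma 5.2** *For all $c\ge1$ and $n\ge2$ there is a series-parallel graph $G$, with unit lengths and at most $n$ vertices, such that $\alpha_c(G)=\Omega(\log(2+(\log n)/c)/c)$.*

**Proof:** A single edge has $\alpha_c\ge1/(c+1)$, which settles the case $\log_2n<16c$. Otherwise let $T\ge1$ be the largest integer with $c\,4^{T+1}\le\log_2n$, and put $b=2^{c2^T}+1$. Let $G_0$ be an edge. Obtain $G_{i+1}$ from $G_i$ by replacing each edge with $b$ parallel paths of two edges. The graph $G=G_T$ has $(2b)^T$ edges and at most $n$ vertices.

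Let $g$ be a $c$-packing of $G$ with loss $\alpha$, and let $uv$ be an edge of $G_i$ with $i<T$. In $G$, the vertices $u,v$ are at distance $\ell_i=2^{T-i}$, and so are any two of their $b$ midpoints. The set $U=g(u)\triangle g(v)$ has at most $c2^T$ elements, so two midpoints $x,x'$ have labels that agree on $U$.

Outside $U$ the labels of $u$ and $v$ coincide, while those of $x$ and $x'$ differ in at least $\lfloor\ell_i/\alpha\rfloor$ elements. One of the two midpoints, say $x$, differs from both $u$ and $v$ in at least half of these elements. Therefore

$$s_g(u,x)+s_g(x,v)\ge s_g(u,v)+\lfloor\ell_i/\alpha\rfloor.$$

Let $q_i$ be the largest value of $s_g(u,v)/\ell_i$ over the edges of $G_i$. We have shown that $q_{i+1}\ge q_i+\lfloor\ell_i/\alpha\rfloor/\ell_i$. If $\alpha\le2^{T/2}$, at least $T/2$ of these increments are at least $1/(2\alpha)$, and so $c\ge q_T\ge T/(4\alpha)$. If $\alpha>2^{T/2}$, then $\alpha\ge T/(4c)$ holds directly. ■

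Since $\kappa(1)\ge1$ and $\kappa(2)\ge3$, the two lemmas give the following.

**Theorem 5.3** *If $G$ excludes a fixed minor and $c\ge2$, or if $G$ has bounded treewidth and $c\ge1$, then*

$$\alpha_c(G)=O\left(\frac{\gamma(G)+\log(2+(\log n)/c)}{c}\right).$$

*The constant depends only on the minor or on the treewidth. For series-parallel graphs, where $\gamma=O(1)$ [10], the bound is tight in the worst case for all $c$ and $n$.*

For planar graphs, Rao's bound $\gamma=O(\sqrt{\log n})$ [21] gives $\alpha_2=O(\sqrt{\log n})$. The recent preprints [17, 18] prove that $\gamma=O(1)$ for planar graphs and for graphs of bounded treewidth. Given these results, the worst-case loss in planar graphs is $\Theta(\log\log n)$ for every fixed $c\ge2$, against $\Theta(\sqrt n)$ for $c=1$. For every fixed treewidth bound of at least two it is $\Theta(\log\log n)$ already for $c=1$. None of our proofs depends on these preprints.
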